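\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks,citecolor=blue,linkcolor=blue}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Mean Field Stackelberg Equilibrium in Dynamic Data Pricing:\\ A Monotone Operator Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the equilibrium theorem of Bo, Yang and Wang for a linear-quadratic data market with one buyer, one broker and $n$ sellers, in which prices are adapted to the common noise. Under the sellers' mean field strategies, each quality process is the sum of a common term and an orthogonal noise that prices do not affect. The common term is a monotone affine function of the posted price, and optimal pricing passes this property on to the next tier. One completion of the square therefore solves the problems of both the broker and the buyer. We use no Riccati equation and no Gronwall estimate. On bounded price sets large enough to contain the proposed prices, the original strategies are shown to form an $(\epsilon_1,\epsilon_2,\epsilon_3)$-Stackelberg equilibrium with $\epsilon_1=O(n^{-1})$ and $\epsilon_2=\epsilon_3=0$. The original determinant conditions are not needed, and the concavity conditions are relaxed to the nonnegativity of two cost coefficients.
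\end{abstract}

\section{Introduction}

In a demand-driven data market, a buyer posts a price for a data product, a broker then posts a price for raw data, and many sellers decide what quality to supply. \cite{Share} describe this chain by a static three-stage game. \cite{BYW} formulate it in continuous time, with qualities that revert to the market average and are subject to idiosyncratic and common noise. They propose strategies for the three parties through forward-backward stochastic differential equations (FBSDEs). Their main result, made up of their Proposition 3.1 and Theorems 4.1 and 4.2, is that these strategies form an $(\epsilon_1,\epsilon_2,\epsilon_3)$-Stackelberg equilibrium with
\[
\epsilon_1=O(n^{-1}),\qquad \epsilon_2=O(n^{-1/2}),\qquad \epsilon_3=O(n^{-1/2}).
\]
They assume the concavity conditions $2\kappa\ge a^2$ and $2\rho\ge\nu^2$, and two determinant conditions which make a $2\times2$ and a $4\times4$ nonsymmetric Riccati equation solvable. Their proof, the only one we know, solves a limiting control problem at each tier and compares it with the finite market by moment estimates. For the sellers, the estimates written there reach $O(n^{-1/2})$, which is weaker than the stated rate.

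That route is the usual one for linear-quadratic (LQ) hierarchical games. \cite{Y02} treats the leader's problem as the control of an FBSDE. \cite{NC12} and \cite{MB18} combine the leader-follower structure with the mean field game theory of \cite{HM06} and \cite{LL07}, and \cite{SS24} include common noise and partial information. Sharper errors are known in other models. \cite{HY21} obtain decentralized $O(n^{-1})$-Nash equilibria for LQ mean field games. \cite{CSW24} construct Stackelberg equilibria that are exact among decentralized strategies, for any population size, when the agents are coupled only through their costs.

A second line of work regards an LQ game as a problem about quadratic forms, and our tools come from it. \cite{MY06} develop this Hilbert space method for zero-sum games. \cite{ANV23} solve games with mean field interaction by means of nonnegative definite Volterra operators and their resolvents. \cite{CMN22} use resolvents in a Stackelberg trading game, and \cite{YXW26} represent the follower's response by an affine operator. Splitting a state into a mean and a deviation is also standard (e.g.\ \cite{AM16}), as is the use of monotonicity to solve FBSDEs (\cite{HP95}).

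The present proof adds two observations about the market of \cite{BYW}. First, the finite market can be solved exactly under the sellers' proposed strategies. The quality of a seller is the conditional mean $m$ plus a noise that is independent of prices and orthogonal to them. The payoffs of the broker and the buyer thus differ from their mean field versions by constants, and nothing has to be estimated at these two tiers. Second, $m$ depends monotonically on the broker's price, which is a dynamic form of the classical law of supply. Once the broker has optimized, $m$ depends on the buyer's price through an operator that is again monotone, and also self-adjoint. Hence one lemma handles both leaders, and the buyer's FBSDE is just two copies of the broker's.

For every horizon and all $\kappa,\rho\ge0$, this proves the stated rate $\epsilon_1=O(n^{-1})$ with an explicit constant, uniformly over bounded sets of prices. It also gives $\epsilon_2=\epsilon_3=0$. As in the original definition, the leaders' optimality is measured against the sellers' mean field response.

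Section~\ref{sec:model} recalls the model. Section~\ref{sec:3} treats the sellers, and Section~\ref{sec:4} treats the broker and the buyer and concludes with the equilibrium theorem (Theorem~\ref{thm:main}). Appendix~\ref{sec:app} proves three standard facts about operators. No result of \cite{BYW} is used.

\section{The Model and Problem Formulation}\label{sec:model}

Fix $n\ge1$, positive constants $T,\alpha,\beta,a,b,c,\nu,\lambda$, constants $\kappa,\rho\ge0$, and $q_0,\sigma,\sigma_0\in\mathbb R$. These are the only assumptions on the parameters. Let $(W^0,\dots,W^n)$ be a standard Brownian motion with respect to a filtration $\mathbb F=(\mathcal F_t)_{t\in[0,T]}$ satisfying the usual conditions, and let $\mathbb F^i$ be the augmented filtration of $W^i$. Put
\[
k:=\frac{\beta^2}{2c},\qquad q_t:=q_0+\sigma_0W^0_t .
\]
Denote by $\HH$ the Hilbert space of square-integrable $\mathbb F$-progressive processes, with inner product $\ip{x}{y}=\E\int_0^Tx_ty_t\,dt$ and norm $\|\cdot\|$. Let $\HH^0$ consist of its $\mathbb F^0$-progressive elements. For $i\ge1$, let $\HH^i$ consist of its $\mathbb F^i$-progressive elements with $\E[x_t]=0$ for a.e.\ $t$. By independence, the closed subspaces $\HH^0,\dots,\HH^n$ are mutually orthogonal. The orthogonal projection onto $\HH^0$ is $(\Pi x)_t=\E[x_t|\mathcal F^0_t]$.

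The buyer posts a price $u\in\HH^0$ and the broker posts a price $p\in\HH^0$; these are $p^{\rm bu}$ and $p^{\rm br}$ in \cite{BYW}. Seller $i$ chooses an adjustment $\tau^i\in\HH$. Under $\bt=(\tau^1,\dots,\tau^n)$, the qualities are the unique solution of the linear system
\begin{equation}\label{eq:state}
dQ^i_t=\big[\alpha(\overline Q^{(n)}_t-Q^i_t)+\beta\tau^i_t\big]dt+\sigma dW^i_t+\sigma_0dW^0_t,\qquad Q^i_0=q_0,
\end{equation}
where $\overline Q^{(n)}=\frac1n\sum_jQ^j$. Seller $i$, the broker and the buyer maximize, respectively,
\begin{align*}
J^F_i(p,\bt)&=a\ip{p}{Q^i}-\frac b2\|Q^i\|^2-c\|\tau^i\|^2,\\
J^S(u,p,\bt)&=\frac1n\sum_{i=1}^n\Big(\ip{\nu u-ap}{Q^i}-\kappa\|Q^i\|^2\Big)-\frac12\|p\|^2,\\
J^L(u,\bt)&=\frac1n\sum_{i=1}^n\Big(\ip{\lambda-\nu u}{Q^i}-\rho\|Q^i\|^2\Big)-\frac12\|u\|^2.
\end{align*}

The admissible price sets $\mathbb U^{\rm bu}$ and $\mathbb U^{\rm br}$ are balls about the origin in $\HH^0$, with radii independent of $n$. \cite{BYW} leave the radius as an unspecified constant, and accept a proposed price as admissible once its norm is bounded by a constant. Accordingly, we take the radii large enough to contain the proposed prices. All inequalities below are proved on the whole of $\HH^0$, so they hold whichever radii are chosen, equal or not.

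\begin{definition}[$(\epsilon_1,\epsilon_2,\epsilon_3)$-Stackelberg equilibrium]\label{def:eq}
A price $u^*\in\mathbb U^{\rm bu}$ and response maps $p^*:\mathbb U^{\rm bu}\to\mathbb U^{\rm br}$ and $p\mapsto\bt^*(p)$ form an $(\epsilon_1,\epsilon_2,\epsilon_3)$-Stackelberg equilibrium if, for all $u\in\mathbb U^{\rm bu}$, $p\in\mathbb U^{\rm br}$, $1\le i\le n$ and $\tau^i\in\HH$,
\begin{itemize}
\item[\rm(i)] $J^F_i(p,\bt^{*,-i}(p),\tau^i)\le J^F_i(p,\bt^*(p))+\epsilon_1$, where on the left only the $i$-th process of $\bt^*(p)$ is replaced by $\tau^i$;
\item[\rm(ii)] $J^S(u,p,\bt^*(p))\le J^S\big(u,p^*(u),\bt^*(p^*(u))\big)+\epsilon_2$;
\item[\rm(iii)] $J^L\big(u,\bt^*(p^*(u))\big)\le J^L\big(u^*,\bt^*(p^*(u^*))\big)+\epsilon_3$.
\end{itemize}
\end{definition}

In backward equations, $M$ stands for a square-integrable martingale starting at zero, which is part of the solution and differs from one equation to the next. Our solutions are adapted to $W^0$ or to $(W^0,W^i)$, so $M$ is a stochastic integral with respect to these Brownian motions.

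\section{Mean Field Game Problem for Followers}\label{sec:3}

Throughout this section, the broker's price $p\in\HH^0$ is arbitrary.

\subsection{Mean field equilibrium}

The strategy proposed by \cite{BYW} for seller $i$ is $\tau^{*,i}(p):=\frac{\beta}{2c}\hat Y^i$, where
\begin{equation}\label{eq:seller}
\begin{cases}
d\hat Q^i_t=\big(\alpha(m_t-\hat Q^i_t)+k\hat Y^i_t\big)dt+\sigma dW^i_t+\sigma_0dW^0_t,&\hat Q^i_0=q_0,\\[0.3em]
d\hat Y^i_t=\big(b\hat Q^i_t+\alpha\hat Y^i_t-ap_t\big)dt+dM_t,&\hat Y^i_T=0,
\end{cases}
\end{equation}
and $m$ is fixed by the consistency condition $m=\Pi\hat Q^i$. To solve this system, define for $\mu\ge0$
\[
(\Gamma_\mu f)_t:=\int_0^te^{-\mu(t-s)}f_s\,ds,\qquad f\in\HH .
\]
By the Cauchy--Schwarz inequality, $\Gamma_\mu$ has norm at most $T$, as does any Volterra operator with a kernel bounded by one. We call a bounded linear operator $B$ on a real Hilbert space \emph{monotone} if $\ip{Bx}{x}\ge0$ for all $x$; it need not be self-adjoint. The following standard facts are proved in Appendix~\ref{sec:app}.

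\begin{lemma}\label{lem:std}
Let $\mu\ge0$ and $f\in\HH$.
\begin{itemize}
\item[\rm(a)] The unique solution of $dx_t=(f_t-\mu x_t)dt$, $x_0=0$, is $x=\Gamma_\mu f$. The unique solution of $dy_t=(\mu y_t-f_t)dt+dM_t$, $y_T=0$, is $y=\Gamma_\mu^*f$, where $\Gamma_\mu^*$ is the adjoint in $\HH$.
\item[\rm(b)] $\Gamma_\mu$ and $\Gamma_\mu^*$ map each of $\HH^0,\dots,\HH^n$ into itself and commute with $\Pi$.
\item[\rm(c)] If $B$ is monotone, then $1+B$ has an inverse of norm at most one. The inverse preserves every closed subspace that $B$ preserves.
\end{itemize}
\end{lemma}

The next lemma is the law of supply: $aS_1$ will be the response of the mean quality to the broker's price.

\begin{lemma}\label{lem:mono}
The operators $\Gamma_0$, $N:=k\Gamma_0\Gamma_\alpha^*$ and $S_1:=(1+bN)^{-1}N$ are monotone.
\end{lemma}

\begin{proof}
We have $\ip{\Gamma_0f}{f}=\frac12\E[(\int_0^Tf_t\,dt)^2]\ge0$. The process $x=\Gamma_0f$ satisfies $\dot x=(f+\alpha x)-\alpha x$, so $\Gamma_0=\Gamma_\alpha(1+\alpha\Gamma_0)$. Hence $N=k\,\Gamma_\alpha(1+\alpha\Gamma_0)\Gamma_\alpha^*$ is monotone. Finally, any $f$ can be written as $(1+bN)y$, and then $\ip{S_1f}{f}=\ip{Ny}{y}+b\|Ny\|^2\ge0$.
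\end{proof}

\begin{lemma}\label{lem:mfe}
System \eqref{eq:seller} with $m=\Pi\hat Q^i$ has a unique solution in $\HH\times\HH$. It is given by $\hat Q^i=m(p)+X^i$ and $\hat Y^i=\Gamma_\alpha^*(ap-b\hat Q^i)$, where
\begin{equation}\label{eq:supply}
m(p):=z_1+aS_1p\in\HH^0,\qquad z_1:=(1+bN)^{-1}q,
\end{equation}
and $X^i\in\HH^i$ does not depend on $p$. Moreover, $\|X^i\|\le|\sigma|T$ and $\|ap-bm(p)\|\le\|ap-bq\|$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:std}(a), the backward equation says that $\hat Y^i=\Gamma_\alpha^*(ap-b\hat Q^i)$. With $X^i:=(1-\Pi)\hat Q^i$, the integrated forward equation becomes
\[
m+X^i=q+\sigma W^i-\alpha\Gamma_0X^i+N(ap-bm-bX^i).
\]
By Lemma~\ref{lem:std}(b), its components in $\HH^0$ and in the orthogonal complement are
\begin{equation}\label{eq:split}
m=q+N(ap-bm),\qquad (1+\alpha\Gamma_0+bN)X^i=\sigma W^i .
\end{equation}
Lemmas~\ref{lem:std}(c) and \ref{lem:mono} show that each equation has exactly one solution, that $m$ is given by \eqref{eq:supply}, and that $X^i\in\HH^i$ with $\|X^i\|\le\|\sigma W^i\|\le|\sigma|T$. The last bound follows from $(1+bN)(ap-bm)=ap-bq$.
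\end{proof}

\subsection{Approximate Nash equilibrium}

We now return to the market with $n$ sellers.

\begin{proposition}[Approximate Nash equilibrium for the sellers]\label{prop:nash}
For every $p\in\HH^0$, $1\le i\le n$ and $\tau^i\in\HH$,
\begin{equation}\label{eq:eps1}
J^F_i(p,\bt^{*,-i}(p),\tau^i)-J^F_i(p,\bt^*(p))\le\frac{\beta^2T^2}{4c}\left(\frac{\alpha b|\sigma|T^2}{\sqrt n}+\frac{\|ap-bq\|+b|\sigma|T}{n}\right)^2 .
\end{equation}
\end{proposition}

The proof rests on an exact formula for the qualities $Q^{*,i}$ generated by $\bt^*(p)$ in \eqref{eq:state}.

\begin{lemma}\label{lem:exact}
Let $\overline X:=\frac1n\sum_jX^j$ and $D:=\alpha\Gamma_0\overline X$. Then $Q^{*,i}=m(p)+X^i+D$ for every $i$, and $\|D\|\le\alpha|\sigma|T^2/\sqrt n$.
\end{lemma}

\begin{proof}
The processes $Q^i:=\hat Q^i+D$ have average $m(p)+\overline X+D$. Hence
\[
\alpha(\overline Q^{(n)}-Q^i)=\alpha(m(p)-\hat Q^i)+\dot D .
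\]
By the first line of \eqref{eq:seller}, they solve \eqref{eq:state} under $\bt^*(p)$. The $X^j$ are orthogonal, so $\|\overline X\|\le|\sigma|T/\sqrt n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nash}]
Write $\tau^i=\tau^{*,i}+v$. By \eqref{eq:state}, the deviation changes $\overline Q^{(n)}$ by $\frac\beta n\Gamma_0v$ and changes $Q^i-\overline Q^{(n)}$ by $\beta(1-\frac1n)\Gamma_\alpha v$. It therefore changes $Q^i$ by $\beta\Lambda v$, where
\[
\Lambda:=\Gamma_\alpha+\tfrac1n(\Gamma_0-\Gamma_\alpha).
\]
Put $r:=ap-b\hat Q^i$. Lemmas~\ref{lem:mfe} and \ref{lem:exact} give $2c\tau^{*,i}=\beta\Gamma_\alpha^*r$ and $ap-bQ^{*,i}=r-bD$. The left side of \eqref{eq:eps1} thus equals
\begin{align*}
&\beta\ip{r-bD}{\Lambda v}-\beta\ip{r}{\Gamma_\alpha v}-\frac b2\|\beta\Lambda v\|^2-c\|v\|^2\\
&\qquad\le\frac\beta n\ip{r}{(\Gamma_0-\Gamma_\alpha)v}-\beta b\ip{D}{\Lambda v}-c\|v\|^2\\
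&\qquad\le\beta T\Big(\frac{\|r\|}{n}+b\|D\|\Big)\|v\|-c\|v\|^2
\;\le\;\frac{\beta^2T^2}{4c}\Big(\frac{\|r\|}{n}+b\|D\|\Big)^2,
\end{align*}
where we used that the kernels of $\Gamma_0-\Gamma_\alpha$ and $\Lambda$ take values in $[0,1]$. It remains to insert $\|r\|\le\|ap-bq\|+b|\sigma|T$ from Lemma~\ref{lem:mfe} and the bound on $\|D\|$.
\end{proof}

\section{Optimal Control Problem for Leaders}\label{sec:4}

By Lemma~\ref{lem:exact}, the difference $Q^{*,i}-m(p)=X^i+D$ does not depend on the prices. It lies in $\HH^1+\dots+\HH^n$, so it is orthogonal to $\HH^0$. With the constant $d_n:=\frac1n\sum_i\|X^i+D\|^2$, we obtain for all $u,p\in\HH^0$ the identities
\begin{align}
J^S(u,p,\bt^*(p))&=\ip{\nu u-ap}{m(p)}-\kappa\|m(p)\|^2-\tfrac12\|p\|^2-\kappa d_n,\label{eq:JS}\\
J^L(u,\bt^*(p))&=\ip{\lambda-\nu u}{m(p)}-\rho\|m(p)\|^2-\tfrac12\|u\|^2-\rho d_n.\label{eq:JL}
\end{align}
The two payoffs have the same form, and the following lemma covers both.

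\begin{lemma}[Pricing against a monotone supply]\label{lem:price}
Let $B$ be monotone on $\HH^0$, let $\theta,\gamma\ge0$, and let $z,f\in\HH^0$. The system
\begin{equation}\label{eq:foc}
m=z+\theta Bx,\qquad w=B^*(2\gamma m+\theta x-f),\qquad x=-\theta(m+w)
\end{equation}
has exactly one solution $x,m,w\in\HH^0$. This $x$ is a continuous affine function of $f$, and it is the unique maximizer over $\HH^0$ of
\[
F(x):=\ip{f-\theta x}{z+\theta Bx}-\gamma\|z+\theta Bx\|^2-\tfrac12\|x\|^2 .
\]
Moreover, $m=z'+B'f$, where $B'$ is self-adjoint, monotone and independent of $(z,f)$, while $z'$ is independent of $f$ and vanishes when $z=0$.
\end{lemma}

\begin{proof}
Set
\[
A:=1+\theta^2(B+B^*)+2\gamma\theta^2B^*B,\qquad g:=\theta B^*f-\theta(1+2\gamma B^*)z .
\]
Since $B$ is monotone, the self-adjoint operator $A$ satisfies $A\ge1$, so it has a bounded positive inverse. Eliminating $m$ and $w$ turns \eqref{eq:foc} into $Ax=g$. Expanding $F$ gives $F(x)=F(0)+\ip{g}{x}-\frac12\ip{Ax}{x}$, whose unique maximizer is $A^{-1}g$. Finally, $m=z+\theta BA^{-1}g$ has the stated form with $B'=\theta^2BA^{-1}B^*$.
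\end{proof}

It remains to recognize the FBSDEs that define the proposed prices as instances of \eqref{eq:foc}.

\subsection{Optimal control problem for the sub-leader}

Given $u\in\HH^0$, the price proposed by \cite{BYW} for the broker is $p^*(u):=-a(m+V)$, where $m,Y,U,V\in\HH^0$ solve
\begin{equation}\label{eq:broker}
\begin{cases}
dm_t=kY_t\,dt+\sigma_0dW^0_t,&m_0=q_0,\\[0.2em]
dY_t=\big((b+a^2)m_t+a^2V_t+\alpha Y_t\big)dt+dM_t,&Y_T=0,\\[0.2em]
dU_t=\big((2\kappa-a^2)m_t-(b+a^2)V_t-\nu u_t\big)dt+dM_t,&U_T=0,\\[0.2em]
dV_t=-(\alpha V_t+kU_t)dt,&V_0=0.
\end{cases}
\end{equation}
In their notation, the unknowns are the conditional means $\overline Q^*,\overline Y^*,\overline U^*,\overline V^*$.

\begin{theorem}[Optimal strategy for the broker]\label{thm:broker}
For every $u\in\HH^0$, system \eqref{eq:broker} has a unique solution, and $p^*(u)$ is the unique maximizer of $p\mapsto J^S(u,p,\bt^*(p))$ over $\HH^0$. The map $p^*$ is continuous and affine, and
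\begin{equation}\label{eq:supply2}
m=m(p^*(u))=z_2+\nu S_2u .
\end{equation}
Here $S_2$ is self-adjoint, monotone and independent of $(q_0,\sigma_0,u)$, while $z_2\in\HH^0$ is independent of $u$ and vanishes when $q_0=\sigma_0=0$.
\end{theorem}

\begin{proof}
Put $p=-a(m+V)$. By Lemma~\ref{lem:std}(a), the four lines of \eqref{eq:broker} read
\[
m=q+k\Gamma_0Y,\quad Y=\Gamma_\alpha^*(ap-bm),\quad U=-\Gamma_0^*(2\kappa m+ap-\nu u-bV),\quad V=-k\Gamma_\alpha U .
\]
Eliminating $Y$ and $U$ leaves $m=q+N(ap-bm)$ and $V=N^*(2\kappa m+ap-\nu u-bV)$. Since $S_1^*=(1+bN^*)^{-1}N^*$, the system is equivalent to
\[
m=z_1+aS_1p,\qquad V=S_1^*(2\kappa m+ap-\nu u),\qquad p=-a(m+V).
\]
Both $S_1$ and $S_1^*$ preserve $\HH^0$, so this is \eqref{eq:foc} with $(B,z,\theta,\gamma,f)=(S_1,z_1,a,\kappa,\nu u)$. By \eqref{eq:supply} and \eqref{eq:JS}, the broker's payoff is $F(p)-\kappa d_n$. All claims now follow from Lemma~\ref{lem:price}.
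\end{proof}

\subsection{Optimal control problem for the leader}

The price proposed by \cite{BYW} for the buyer is $u^*:=-\nu(m+L)$. Here system \eqref{eq:broker}, with $u=-\nu(m+L)$, is coupled to the following equations for $L,G,R,K\in\HH^0$:
\begin{equation}\label{eq:buyer}
\begin{cases}
dL_t=kG_t\,dt,&L_0=0,\\[0.2em]
dG_t=\big((b+a^2)L_t-a^2K_t+\alpha G_t\big)dt+dM_t,&G_T=0,\\[0.2em]
dR_t=\big((2\rho-\nu^2)m_t-(b+a^2)K_t-\lambda+(a^2-\nu^2-2\kappa)L_t\big)dt+dM_t,&R_T=0,\\[0.2em]
dK_t=-(\alpha K_t+kR_t)dt,&K_0=0.
\end{cases}
\end{equation}
The backward equation for $G$ is printed there without its martingale term. We have restored it, which can only enlarge the set of solutions.

\begin{theorem}[Optimal strategy for the buyer]\label{thm:buyer}
The coupled system \eqref{eq:broker}, \eqref{eq:buyer} with $u=-\nu(m+L)$ has a unique solution, and $u^*$ is the unique maximizer of $u\mapsto J^L(u,\bt^*(p^*(u)))$ over $\HH^0$.
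\end{theorem}

\begin{proof}
Put $u=-\nu(m+L)$ and $h=2\rho m+\nu u-\lambda$. The drift of $-R$ is then
\[
(2\kappa-a^2)L-(b+a^2)(-K)-h .
\]
So \eqref{eq:buyer} says exactly that $(L,G,-R,-K)$ solves the broker's system \eqref{eq:broker} with $q_0=\sigma_0=0$ and with $h$ in place of $\nu u$. Apply Theorem~\ref{thm:broker} to each of the two copies. The coupled system is equivalent to
\[
m=z_2+\nu S_2u,\qquad L=S_2(2\rho m+\nu u-\lambda),\qquad u=-\nu(m+L),
\]
the other six unknowns being uniquely determined by $u$ and $h$. Since $S_2=S_2^*$ is monotone, this is \eqref{eq:foc} with $(B,z,\theta,\gamma,f)=(S_2,z_2,\nu,\rho,\lambda)$. By \eqref{eq:JL} and \eqref{eq:supply2}, the buyer's payoff is $F(u)-\rho d_n$, and Lemma~\ref{lem:price} completes the proof.
\end{proof}

Systems \eqref{eq:broker} and \eqref{eq:buyer} do not involve $n$, and $p^*$ is bounded on bounded sets. Hence there are balls, with radii independent of $n$, such that $u^*\in\mathbb U^{\rm bu}$ and $p^*(\mathbb U^{\rm bu})\subset\mathbb U^{\rm br}$. We can now collect the three tiers.

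\begin{theorem}[Stackelberg equilibrium]\label{thm:main}
Let the parameters be as in Section~\ref{sec:model}, and let the admissible balls be so large that $u^*\in\mathbb U^{\rm bu}$ and $p^*(\mathbb U^{\rm bu})\subset\mathbb U^{\rm br}$. There is a constant $C$ independent of $n$ such that, for every $n\ge1$, the strategies $(u^*,p^*,\bt^*)$ form a $(C/n,0,0)$-Stackelberg equilibrium.
\end{theorem}

\begin{proof}
The right side of \eqref{eq:eps1} is at most $C/n$ uniformly over $p\in\mathbb U^{\rm br}$, which gives (i) of Definition~\ref{def:eq}. Theorems~\ref{thm:broker} and \ref{thm:buyer} give (ii) and (iii) with $\epsilon_2=\epsilon_3=0$.
\end{proof}

\begin{remark}
\cite{BYW} obtain \eqref{eq:broker} and \eqref{eq:buyer} by applying $\Pi$ to larger systems (their Lemmas 4.1 and 4.3), which carry the noise of a representative seller, say $W^1$. The components orthogonal to $\HH^0$ do not enter the prices, and they too exist and are unique. Indeed, the component of the quality is $X^1$, by \eqref{eq:split}. Those of the broker's adjoint pair satisfy $\tilde U=\Gamma_\alpha^*(b\tilde V-2\kappa X^1)$ and $\tilde V=-k\Gamma_\alpha\tilde U$, that is,
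\[
(1+kb\,\Gamma_\alpha\Gamma_\alpha^*)\tilde V=2\kappa k\,\Gamma_\alpha\Gamma_\alpha^*X^1,
\]
and Lemma~\ref{lem:std}(c) applies. The same holds for $(R,K)$ with $\rho$ in place of $\kappa$, once the martingale term of $R$ is allowed to involve $W^1$.
\end{remark}

\appendix
\section{Proofs of Auxiliary Results}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:std}]
(a) The forward statement is the variation of constants formula. By Fubini's theorem and the tower property,
\begin{equation}\label{eq:adjoint}
(\Gamma_\mu^*f)_t=\E\Big[\int_t^Te^{-\mu(s-t)}f_s\,ds\,\Big|\,\mathcal F_t\Big].
\end{equation}
The backward equation holds if and only if $y_T=0$ and $e^{-\mu t}y_t+\int_0^te^{-\mu s}f_s\,ds$ is a square-integrable martingale. This is the case exactly when that process equals $\E[\int_0^Te^{-\mu s}f_s\,ds\,|\,\mathcal F_t]$, that is, when $y$ is given by \eqref{eq:adjoint}.

(b) The increments of $W^i$ after time $t$ are independent of $\mathcal F_t$. For $f\in\HH^i$, we may therefore replace $\mathcal F_t$ by $\mathcal F^i_t$ in \eqref{eq:adjoint}. So $\Gamma_\mu f$ and $\Gamma_\mu^*f$ are $\mathbb F^i$-progressive, and they have mean zero if $f$ does. An operator which preserves $\HH^0$ together with its adjoint also preserves the orthogonal complement, and hence commutes with $\Pi$.

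(c) This is a case of the Lax--Milgram lemma. From $\ip{(1+B)x}{x}\ge\|x\|^2$ we get $\|(1+B)x\|\ge\|x\|$, so $1+B$ is injective with closed range. By the same inequality, a vector orthogonal to the range is zero. The last claim follows by applying this argument to the restriction of $B$ to the subspace.
\end{proof}

\end{document}
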